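\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lmax}{\lambda_{\max,n}}
\newcommand{\lmin}{\lambda_{\min,n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact lower and upper classes for logistic betting against adaptive probability forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumon, Li, Takemura and Takeuchi showed that, in the probability forecasting game with $d$-dimensional side information, Skeptic can keep $Q_n=\cS_n'\cV_n^{-1}\cS_n$ asymptotically below $\log\det\cV_n$ if $\cV_n$ diverges with bounded condition number. We replace this bound by necessary and sufficient integral tests. The first test is for a ridge version of $Q_n$. It holds in both directions, however Forecaster adapts bounded side information to the past, as long as $\cV_n$ is unbounded. We then find the lower and upper classes of $Q_n$ itself. Under the original conditions the critical boundary is $2\log\log\det\cV_n+(d+2)\log\log\log\det\cV_n+\cdots$. If the condition number may grow at a prescribed slow rate, the two classes are given by two different integrals, both exact. In particular, an adaptive Forecaster can make $Q_n$ obey the one-dimensional test in every dimension.
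\end{abstract}

\noindent
{\it Keywords and phrases:} \ adaptive design, game-theoretic probability, integral test, law of the iterated logarithm, self-normalized martingale.

\section{Introduction}
\label{sec:intro}

How far can binary outcomes drift from their announced probabilities before a bettor can exploit the difference? Suppose that on day $n$ a forecaster announces a probability $p_n$ and side information $c_n\in\mathbb{R}^d$, and that $x_n\in\{0,1\}$ is then observed. The drift is measured by
\[
Q_n=\cS_n'\cV_n^{-1}\cS_n,\qquad
\cS_n=\sum_{i=1}^n c_i(x_i-p_i),\qquad
\cV_n=\sum_{i=1}^n p_i(1-p_i)c_ic_i'.
\]
Working in the framework of Shafer and Vovk \cite{sv}, Kumon, Li, Takemura and Takeuchi \cite[Theorem 4.2]{kltt} proved that a Bayesian logistic strategy weakly forces
\begin{equation}
\label{eq:source}
\limsup_n \frac{Q_n}{\log\det\cV_n}\le 1
\end{equation}
when the $c_n$ are bounded and $\cV_n$ diverges with bounded condition number.

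Sharper upper bounds are known for vector martingales. Gaussian mixtures give log-determinant inequalities (\cite{dkl}, \cite{aps}), and Whitehouse, Wu and Ramdas \cite{wwr} proved an upper law of the iterated logarithm involving the condition number. The best bound we know is due to Janz \cite[Corollary 4.4]{janz}. For martingales with bounded increments it states that
\begin{equation}
\label{eq:janz}
\limsup_n\frac{Q_n}{2\log\log\lmin+\log\det(\cV_n/\lmin)}\le 1
\end{equation}
almost surely, provided that the least eigenvalue $\lmin$ of $\cV_n$ diverges and $\log\det(\cV_n/\lmin)=o(\lmin)$. These laws are one-sided, and they are sharp in the sense that particular examples attain them, exactly or up to constants. Two-sided tests of Erd\H{o}s--Feller--Kolmogorov--Petrowsky type are known for scalar martingales (see Sasai, Miyabe and Takemura \cite{smt} and the references there) and for i.i.d.\ vectors (see Einmahl \cite{einmahl}). We know of no such test when the normalizing matrix is steered by the past outcomes.

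We prove tests of this kind. Theorem \ref{thm:ridge} gives an exact law for the ridge statistic used in \cite{dkl}, \cite{aps} and \cite{janz}. It needs no condition on the least eigenvalue or the condition number, and its lower half holds against every forecaster. Theorem \ref{thm:main} gives the exact form of \eqref{eq:source}. Under the conditions of \cite{kltt} and for non-decreasing $u$, the bettor can force $Q_n\le u(\det\cV_n)$ eventually if
\[
\int^\infty u(t)^{d/2}e^{-u(t)/2}\,\frac{dt}{t}
\]
converges, and he can force infinitely many violations if it diverges. If the condition number is allowed to grow like $k(\det\cV_n)$, the factor $u^{d/2}$ becomes $u^{1/2}(uk)^{(d-1)/2}$ for the upper class and $u^{1/2}(1+u/k)^{(d-1)/2}$ for the lower class. The upper halves refine the method of mixtures. The main contributions are the lower halves, and a forecasting strategy which hides up to $d-1$ dimensions and so shows that the second factor is exact. We also obtain \eqref{eq:source} and \eqref{eq:janz} in this game without any restriction on the condition number.

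Section \ref{sec:formulation} recalls the game and defines the integrals. Section \ref{sec:strategy} constructs the betting strategies, and Section \ref{sec:forcing} shows what they force. Section \ref{sec:forecaster} gives two forecasting strategies which show that nothing more can be forced. Section \ref{sec:summary} lists some remaining questions.

\section{The forecasting game with side information and preliminary results}
\label{sec:formulation}

We use the game of \cite{kltt}.

\begin{quote}
{\sc Binary Probability Forecasting With Side Information} (BPFSI)\\
\textbf{Protocol}:\\
\hspace*{5mm}$\cK_0:=1$.\\
\hspace*{5mm}FOR $n=1,2,\ldots$:\\
\hspace*{10mm}Forecaster chooses $p_n\in(0,1)$ and $c_n\in\mathbb{R}^d$.\\
\hspace*{10mm}Skeptic chooses $M_n\in\mathbb{R}$.\\
\hspace*{10mm}Reality chooses $x_n\in\{0,1\}$.\\
\hspace*{10mm}$\cK_n:=\cK_{n-1}+M_n(x_n-p_n)$.
\end{quote}

A \emph{path} is a sequence $p_1c_1x_1p_2c_2x_2\ldots$, and an \emph{event} is a set of paths. A strategy of Skeptic \emph{weakly forces} $E\Rightarrow F$ if $\cK_n\ge0$ on all paths and $\sup_n\cK_n=\infty$ on all paths in $E\setminus F$. We use two standard facts. First, by dividing his initial capital Skeptic can weakly force countably many events at once. Second, if Forecaster follows a deterministic strategy and Reality draws $x_n$ with success probability $p_n$, then $\cK_n$ is a non-negative martingale, so a weakly forced event holds almost surely.

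Let $\lmax$ and $\lmin$ be the extreme eigenvalues of $\cV_n$, and write
\[
T_n=\det\cV_n,\quad \kappa_n=\frac{\lmax}{\lmin},\quad
\varepsilon_n=x_n-p_n,\quad v_n=p_n(1-p_n),\quad \ell(t)=\log\log t .
\]
For $a>0$ the ridge statistic and its supremum over time are
\[
\Lambda_n(a)=\cS_n'(\cV_n+aI)^{-1}\cS_n-\log\det(I+\cV_n/a),
\qquad \Lambda^*(a)=\sup_{n\ge0}\Lambda_n(a).
\]

The conditions imposed in \cite{kltt} are
\[
\text{i) } \lmin\to\infty,\qquad
\text{ii) } \limsup_n\kappa_n<\infty,\qquad
\text{iii) } \sup_n\|c_n\|<\infty .
\]
We weaken them in two ways. Let $E_0$ be the event that iii) holds and $\lmax\to\infty$. Call a non-decreasing $k:[16,\infty)\to[1,\infty)$ an \emph{envelope} if $k(t^2)/k(t)$ is bounded. An envelope grows at most like a power of $\log t$. Let
\[
E(k)=\{\text{i) and iii) hold, and } \kappa_n=O(k(T_n))\}.
\]
Then $E(1)$ is the event given by i)--iii). We write $E(\infty)$ for the event given by i) and iii) alone.

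A Borel function $u:[16,\infty)\to[1,\infty)$ is a \emph{boundary} if, for some constant $C_u\ge 0$,
\begin{equation}
\label{eq:boundary}
u(t)\le u(\tilde t)+C_u\qquad (t\le \tilde t\le t^2).
\end{equation}
This holds for all non-decreasing $u$. By iteration, $t^2$ can be replaced by any fixed power of $t$ at the cost of a larger constant. Put
\begin{align*}
J(u)&=\int_{16}^\infty e^{-u(t)/2}\,\frac{dt}{t},\\
I^+(u,k)&=\int_{16}^\infty u(t)^{1/2}\,\{u(t)k(t)\}^{(d-1)/2}\,e^{-u(t)/2}\,\frac{dt}{t},\\
I^-(u,k)&=\int_{16}^\infty u(t)^{1/2}\,\{1+u(t)/k(t)\}^{(d-1)/2}\,e^{-u(t)/2}\,\frac{dt}{t}.
\end{align*}
Note that $J\le I^-\le 2^dI^+$. The following truncation is customary for integral tests.

\begin{lemma}
\label{lem:truncation}
Let $k$ be an envelope and take $A>2$ so large that $I^+(A\ell,k)<\infty$. For a boundary $u$ let $\bar u=\min\{\max(u,\ell),A\ell\}$. Then $\bar u$ is a boundary. Each of $J,I^+,I^-$ is finite at $u$ if and only if it is finite at $\bar u$, and in that case $\bar u(t)\le u(t)$ for large $t$.
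\end{lemma}

\begin{proof}
Property \eqref{eq:boundary} is preserved by maxima and minima. Suppose that $u(t_i)\le\ell(t_i)$ for a sequence $t_i\to\infty$. On $[\sqrt{t_i},t_i]$ both $u$ and $\bar u$ are at most $\ell(t_i)+C_u$. This interval contributes at least a constant times $\sqrt{\log t_i}$ to each integral, so all of them diverge. Otherwise $\bar u=\min(u,A\ell)$ for large $t$. Each integrand decreases in $u$ for $u\ge d$. Hence for large $t$ its value at $\bar u$ lies between its value at $u$ and the sum of its values at $u$ and $A\ell$.
\end{proof}

Below, $C$ and $c$ denote positive constants which may change from line to line, and $C_d$ denotes one which depends only on $d$. In Section \ref{sec:forcing}, $C$ and $c$ may depend on the path, but not on the time or the scale.

\section{Logistic betting strategies based on ridge estimates}
\label{sec:strategy}

In a \emph{logistic strategy} Skeptic chooses a \emph{shift} $y_n$ after seeing $p_n$ and $c_n$. He defines $\hat p_n$ by adding $y_n$ to the log odds of $p_n$, and makes the Kelly bet $M_n=\cK_{n-1}(\hat p_n-p_n)/v_n$. As computed in \cite{kltt},
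\[
\frac{\cK_n}{\cK_{n-1}}=\frac{e^{y_nx_n}}{1+p_n(e^{y_n}-1)}\in[e^{-|y_n|},e^{|y_n|}].
\]
The second derivative of $y\mapsto\log(1+p(e^y-1))$ is $p(1-p)e^y/(1+p(e^y-1))^2$, which lies between $p(1-p)e^{-|y|}$ and $p(1-p)e^{|y|}$. Taylor's formula therefore gives
\begin{equation}
\label{eq:capital}
\sum_{i=1}^n\bigl(2y_i\varepsilon_i-e^{|y_i|}v_iy_i^2\bigr)\le 2\log\cK_n\le
\sum_{i=1}^n\bigl(2y_i\varepsilon_i-e^{-|y_i|}v_iy_i^2\bigr).
\end{equation}
Let $\cK_n^\theta$ be the capital for $y_n=\theta'c_n$. The \emph{Bayesian logistic strategy} with prior density $\pi$ has capital $\cK_n^\pi=\int\cK_n^\theta\pi(\theta)\,d\theta$.

We also need shifts for which $2\log\cK_n$ can be compared with $\Lambda_n(a)$ even when $\cV_n$ is badly conditioned. Fix $a>0$ and $r\in(0,\infty]$. Put $A_n=\cV_n+aI$ and $f_n(\theta)=2\theta'\cS_n-\theta'A_n\theta$. Let $\theta_n$ maximize $f_n$ over $\|\theta\|\le r$, and set
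\[
\Lambda_n(a,r)=f_n(\theta_n)-\log\det(A_n/a).
\]
Then $\Lambda_0(a,r)=0$ and $\Lambda_n(a,\infty)=\Lambda_n(a)$. Define
\[
m_n=\theta_{n-1}'c_n,\qquad w_n=c_n'A_n^{-1}c_n,\qquad
b_n=b_n(a,r)=(1-v_nw_n)m_n+\tfrac12(1-2p_n)w_n .
\]
Skeptic knows $b_n$ before he bets, and our shifts will be multiples of it. Plugging in the current estimate is in the spirit of the sequential optimizing strategy of \cite{sos}. The recursion in the next proof is of the type used for least squares by Lai and Wei \cite{laiwei} and for on-line ridge regression in \cite{vovk} and \cite{aw}.

\begin{lemma}
\label{lem:ridge}
Suppose that $\|c_n\|\le L$ for all $n$, and let $\eta=a^{-1/4}$. Then $|b_n|\le L\|\theta_{n-1}\|+L^2/a$. If $a$ exceeds a constant depending only on $L$ and $d$, then for all $n$ and $r$
\begin{align}
\Lambda_n(a,r)&\le\sum_{i=1}^n\{2b_i\varepsilon_i-(1-2\eta)v_ib_i^2\}+1, \label{eq:ridge-upper}\\
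\intertext{and for $r=\infty$ also}
\Lambda_n(a)&\ge\sum_{i=1}^n\{2b_i\varepsilon_i-(1+2\eta)v_ib_i^2\}-1. \label{eq:ridge-lower}
\end{align}
\end{lemma}

\begin{proof}
The bound on $b_n$ follows from $0\le w_n\le L^2/a$ and $1-v_nw_n=\det A_{n-1}/\det A_n\in(0,1]$. We drop the index $n$ from $c,p,v,\varepsilon,m,w,b$. If $\|\theta_{n-1}+\zeta\|\le r$, optimality of $\theta_{n-1}$ gives $f_{n-1}(\theta_{n-1}+\zeta)\le f_{n-1}(\theta_{n-1})-\zeta'A_{n-1}\zeta$. Hence
\[
f_n(\theta_{n-1}+\zeta)\le f_{n-1}(\theta_{n-1})+2\varepsilon m-vm^2+2(\varepsilon-vm)\zeta'c-\zeta'A_n\zeta .
\]
The maximum of the last two terms over $\zeta\in\mathbb{R}^d$ is $(\varepsilon-vm)^2w$. Since $x_n$ is binary, $\varepsilon^2=v+(1-2p)\varepsilon$. Therefore
\begin{equation}
\label{eq:step}
\Lambda_n(a,r)-\Lambda_{n-1}(a,r)\le 2b\varepsilon-v(1-vw)m^2+vw+\log(1-vw),
\end{equation}
with equality when $r=\infty$.

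Let $\tilde m=(1-vw)m$, so that $|\tilde m-b|\le w/2$. For large $a$ we have $\eta\le1$, $vw\le1/2$ and $(1-vw)^{-1}\le1+\eta/2$. Then
\[
|\tilde m^2-b^2|\le \eta b^2+\frac{w^2}{2\eta},\qquad
0\le(1-vw)m^2-\tilde m^2\le\frac\eta2\tilde m^2\le\eta b^2+\frac{w^2}4,
\]
and $|vw+\log(1-vw)|\le vw^2$. So the right-hand side of \eqref{eq:step} differs from $2b\varepsilon-vb^2$ by at most $2\eta vb^2+2vw^2/\eta$. By the Sherman--Morrison formula,
\[
vw^2\le L^2v\,c'A_n^{-2}c\le L^2(\tr A_{n-1}^{-1}-\tr A_n^{-1}).
\]
The terms $2vw^2/\eta$ thus add up to at most $2dL^2a^{-3/4}$, which is below $1$ for large $a$.
\end{proof}

Different scales are compared as follows. Let $\tilde a\ge a$, $\theta=(\cV_n+\tilde aI)^{-1}\cS_n$ and $r\ge\|\theta\|$. Evaluating $f_n$ at $\theta$ and using $\det(I+\cV_n/a)\le(\tilde a/a)^d\det(I+\cV_n/\tilde a)$, we get
\begin{equation}
\label{eq:scales}
\Lambda_n(\tilde a)\le\Lambda_n(a,r)-(\tilde a-a)\|\theta\|^2+d\log(\tilde a/a).
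\end{equation}

\section{Weak forcing of upper and lower classes}
\label{sec:forcing}

We first treat the ridge statistic, and then pass to $Q_n$.

\subsection{Weak forcing of an exact law for the ridge statistic}

\begin{theorem}
\label{thm:ridge}
Let $h$ be a boundary. In BPFSI Skeptic can weakly force
\[
E_0\ \Rightarrow\ \limsup_{a\to\infty}\{\Lambda^*(a)-h(a)\}=
\begin{cases}-\infty&\text{if } J(h)<\infty,\\ +\infty&\text{if } J(h)=\infty.\end{cases}
\]
\end{theorem}

The test involves neither the dimension nor the way in which Forecaster plays. For the proof we may assume $\ell\le h\le A\ell$. Indeed, apply Lemma \ref{lem:truncation} with $k\equiv1$. In the convergent case $\bar h\le h$ eventually. In the divergent case $\Lambda^*-\bar h\le\max(\Lambda^*-h,\Lambda^*-A\ell)$, and Skeptic can force $\Lambda^*-A\ell\to-\infty$ by the convergent case. The proof has three parts.

\subsubsection{Buying the ridge strategies}

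Assume $J(h)<\infty$. By \eqref{eq:boundary}, $\sum_ie^{-h(e^i)/2}<\infty$, so there are $1\le\omega_i\to\infty$ with $\sum_i\omega_ie^{-h(e^i)/2}<\infty$. For $i\ge5$ and $j\ge0$ put
\[
a=e^i,\qquad \eta=a^{-1/4},\qquad r_j=2^ja^{-1/3},\qquad \gamma_j=2^{-j}(1-3\eta)>0,
\]
and let $\cK_n^{i,j}$ be the capital for the shifts $y_n=\gamma_jb_n(a,r_j)$. Skeptic mixes these strategies with weights proportional to $\omega_ie^{-h(a)/2}$ for $j=0$ and to $2^{-i-j}$ for $j\ge1$.

Fix a path in $E_0$ on which the mixture is bounded, and let $i$ be large. For all $j$ and $n$ we have $|y_n|\le La^{-1/3}+L^2/a\le\eta$, and so $\gamma_je^{|y_n|}\le(1-3\eta)/(1-\eta)\le1-2\eta$. By \eqref{eq:capital} and \eqref{eq:ridge-upper},
\[
2\log\cK_n^{i,j}\ge\gamma_j\{\Lambda_n(a,r_j)-1\}.
\]
The weighted capitals are uniformly bounded and $\eta h(a)\to0$. Hence for all $n$
\[
\Lambda_n(a,r_0)\le h(a)-2\log\omega_i+C,\qquad
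\Lambda_n(a,r_j)\le C2^j(i+j)\le C4^ji\quad(j\ge1).
\]

Let $\tilde a\in[ea,e^2a]$, and apply \eqref{eq:scales} with the least $j$ for which $\|\theta\|\le r_j$. If $j\ge1$, then
\[
\Lambda_n(\tilde a)\le C4^ji-4^{j-1}e^{i/3}+2d\le0 .
\]
If $j=0$, then $\Lambda_n(\tilde a)\le h(\tilde a)-2\log\omega_i+C$ by \eqref{eq:boundary}. Since $h$ and $\omega_i$ tend to infinity, $\Lambda^*(\tilde a)-h(\tilde a)\to-\infty$. This proves the convergent case.

\subsubsection{Behavior of the ridge statistic as a function of the scale}

For the divergent case Skeptic will sell strategies at many scales. His risk is limited because, at any one time, only a few scales can be profitable.

\begin{lemma}
\label{lem:peaks}
Fix $n$ and a compact interval $Z$. Let $f(s)=\Lambda_n(e^s)$ and
\[
U=\{s\in Z:\ e^s\le\lmax\ \text{ or }\ f(s)\ge1\}.
\]
There is a set $U^*\subset U$ of at most $4d$ points such that each $s\in U$ satisfies
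\[
f(s)\le f(s^*)-\tfrac14|s-s^*|+C_d\qquad\text{for some } s^*\in U^*.
\]
\end{lemma}

\begin{proof}
The vector $\cS_n$ lies in the range of $\cV_n$. If $\cV_n=0$, then $U$ is empty. Otherwise let $\lambda_j$ be the positive eigenvalues, let $z_j\sqrt{\lambda_j}$ be the corresponding coordinates of $\cS_n$, and put $\alpha_j=\lambda_j/(\lambda_j+e^s)$. Then
\[
f=\sum_j\{z_j^2\alpha_j+\log(1-\alpha_j)\},\qquad
\frac{df}{ds}=\sum_j\alpha_j-\tau,\qquad \tau=\sum_jz_j^2\alpha_j(1-\alpha_j).
\]
The product of $df/ds$ and $\prod_j(\lambda_j+e^s)^2$ is a polynomial in $e^s$ of degree at most $2d-1$ with positive constant term. So $Z$ splits into at most $2d$ intervals on which $f$ is monotone, and $U$ is a union of at most $4d$ compact intervals on which $f$ is monotone. Let $U^*$ consist of a maximizing endpoint of each.

Suppose that $s\in U$ and $|df/ds|\le1/4$. Then $\tau\le d+1$. If $e^s\le\lmax$, then $\sum_j\alpha_j\ge1/2$ and so $\tau\ge1/4$. If not, all $\alpha_j<1/2$ and $\tau\ge f/2\ge1/2$. Hence some term of $\tau$ lies in $[1/(4d),d+1]$. Since
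\[
\tfrac14e^{-|s-\log\lambda_j|}\le\alpha_j(1-\alpha_j)\le e^{-|s-\log\lambda_j|},
\]
the set of such $s$ has measure at most $2d\log\{16d(d+1)\}$. The lemma follows by integrating $|df/ds|$ from $s$ to the maximizing endpoint of its interval.
\end{proof}

\subsubsection{Selling the ridge strategies}

Assume $J(h)=\infty$. For $i\ge6$ put $a=e^i$ and $\eta=a^{-1/4}\le1/4$. \emph{Account $i$} is the following logistic strategy, with capital $\cK_n^i$ and $\cK^i_0=1$. The account is open in round $n$ if $\Lambda_j(a)>-8$ for all $j<n$. Its shift is $(1+4\eta)b_n(a,\infty)$, truncated to $[-1/2,1/2]$, while it is open, and $0$ afterwards. On every path $\cK_n^i\le2\cK_{n-1}^i$.

Let $\rho_i=e^{-h(e^{2i})/2}$. By \eqref{eq:boundary}, $\sum_i\rho_i=\infty$. Given $i_0\ge6$, let $i_1$ be the least index with $W=\sum_{i=i_0}^{i_1}\rho_i\ge i_0$, and form the portfolio
\[
P_n=\frac1W\sum_{i=i_0}^{i_1}\rho_i\cK_n^i .
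\]

\begin{lemma}
\label{lem:portfolio}
Consider a path in $E_0$ on which $\Lambda^*(a)\le h(a)+C$ for all large $a$. If $i_0$ is large enough, then $P_n\le5$ for all $n$, and $P_n\le1/4$ whenever $\lmax\ge e^{i_1}$.
\end{lemma}

\begin{proof}
Let $i$ be large and let account $i$ be open in round $n$. By \eqref{eq:scales} for the scales $a/2$ and $a$,
\[
-8<\Lambda_{n-1}(a)\le h(a/2)+C-\tfrac a2\|\theta_{n-1}\|^2 .
\]
So $\|\theta_{n-1}\|^2\le C\ell(a)/a$. Hence $(1+4\eta)|b_n|\le\eta$, and no truncation occurs. Since $(1+4\eta)e^{-\eta}\ge1+2\eta$, \eqref{eq:capital} and \eqref{eq:ridge-lower} give
\[
2\log\cK_n^i\le(1+4\eta)\{\Lambda_n(a)+1\}\le\Lambda_n(a)+2 .
\]
In particular, if the account closes, it does so with capital at most $e^{-3}$. Thus for all $n$
\begin{equation}
\label{eq:account}
\cK_n^i\le e^{-3}+e^{1+\Lambda_n(e^i)/2}.
\end{equation}

Apply Lemma \ref{lem:peaks} with $Z=[i_0,i_1]$. As $f(s^*)\le h(e^{s^*})+C$,
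\[
\sum_{i\in U}\rho_ie^{\Lambda_n(e^i)/2}\le C\sum_{s^*\in U^*}\ \sum_i e^{h(e^{s^*})/2}\rho_i\,e^{-|i-s^*|/8}.
\]
If $|i-s^*|\le s^*/2$, then $s^*\le2i\le3s^*$, and $e^{h(e^{s^*})/2}\rho_i\le C$ by \eqref{eq:boundary}. The remaining $i$ contribute at most $C(s^*)^{A/2}e^{-s^*/16}\le C$ in total. So the double sum is bounded uniformly in $n$ and $i_0$.

For $i\in Z\setminus U$ we have $\Lambda_n(e^i)<1$. Hence \eqref{eq:account} gives $P_n\le e^{-3}+e^{3/2}+C/W\le5$. If $\lmax\ge e^{i_1}$, then $U=Z$ and $P_n\le e^{-3}+C/W\le1/4$.
\end{proof}

Selling capital processes in successive cycles is the device used for scalar lower bounds in \cite[Chapter 5]{sv} and \cite{smt}. We apply it to $P_n$.

\begin{proof}[Proof of the divergent case of Theorem \ref{thm:ridge}]
Suppose that cycle $m\ge1$ begins at time $\sigma$ with $\cK_\sigma>0$. For fixed $n$, $b_n(a,\infty)\to0$ as $a\to\infty$. So Skeptic can take the least $i_0\ge m+5$ such that $e^{i_0}>\lambda_{\max,\sigma}$ and $1/2\le\cK_\sigma^i\le2$ for all $i\ge i_0$. He bets $-\cK_\sigma/20$ times the bet of the corresponding portfolio, so that
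\[
\cK_n=\cK_\sigma\Bigl(1+\frac{P_\sigma-P_n}{20}\Bigr).
\]
The cycle ends, and the next one begins, at the first $n$ with $P_n>5$ or $\lmax\ge e^{i_1}$. Since $P_n$ at most doubles in one round, $P_n\le10$ throughout the cycle. Thus $\cK_n>0$ on every path.

Take a path in $E_0$ with $\limsup_a\{\Lambda^*(a)-h(a)\}<\infty$. Every cycle ends because $\lmax\to\infty$. By Lemma \ref{lem:portfolio}, all but finitely many cycles end with $P_n\le1/4$ and multiply the capital by at least $81/80$. Hence $\sup_n\cK_n=\infty$.
\end{proof}

\subsection{Weak forcing of the exact form of the strong law of large numbers}

We now state the result which replaces \eqref{eq:source}.

\begin{theorem}
\label{thm:main}
Let $k$ be an envelope and $u$ a boundary. The following hold in BPFSI.
\begin{itemize}
\item[{\rm(a)}] Skeptic can weakly force
\[
E(k)\ \Rightarrow\ Q_n\le u(T_n)\ \text{for all large } n
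\]
if and only if $I^+(u,k)<\infty$. In that case a Bayesian logistic strategy does so.
\item[{\rm(b)}] Skeptic can weakly force
\[
E(k)\ \Rightarrow\ Q_n>u(T_n)\ \text{for infinitely many } n
\]
if and only if $I^-(u,k)=\infty$.
\end{itemize}
\end{theorem}

For $k\equiv1$, both integrals are equivalent to $\int u^{d/2}e^{-u/2}\,dt/t$. Write $\log_j$ for the $j$-fold logarithm. Under the conditions of \cite{kltt}, Skeptic can therefore force
\[
Q_n\le2\log_2T_n+(d+2)\log_3T_n+(2+\delta)\log_4T_n
\]
to hold eventually if $\delta>0$, and to fail infinitely often if $\delta=0$. In particular $\limsup_nQ_n/(2\log_2T_n)=1$, and the ratio in \eqref{eq:source} tends to $0$.

For another example let $k=(\log_2t)^\alpha$ with $\alpha\ge0$, and let $u=2\log_2t+\gamma\log_3t$ for large $t$. Then
\begin{align*}
\text{the event in (a) can be forced}&\iff\gamma>d+2+(d-1)\alpha,\\
\text{the event in (b) can be forced}&\iff\gamma\le d+2-(d-1)\min(\alpha,1).
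\end{align*}
A gap of this kind appears for every unbounded envelope. Thus condition ii) is exactly what makes a single test possible.

\begin{corollary}
Let $d\ge2$. Skeptic can weakly force one of the two events of Theorem \ref{thm:main} for each non-decreasing boundary $u$ if and only if $k$ is bounded.
\end{corollary}

\begin{proof}
For bounded $k$ the two integrals converge together. For unbounded $k$ let $t_0=16$, and choose $t_j\ge t_{j-1}^2$ with $k(\sqrt{t_j})\ge j^4$ and $t_1$ large. On $[t_{j-1},t_j)$ let $u$ be the root $y\ge d$ of $y^{d/2}e^{-y/2}=1/(j^2\log t_j)$. Then $u$ is non-decreasing and $I^-(u,k)\le2^d\sum_j j^{-2}$. Each interval $[\sqrt{t_j},t_j)$ contributes at least $1/2$ to $I^+(u,k)$.
\end{proof}

Sufficiency in Theorem \ref{thm:main} is proved in Propositions \ref{prop:bayes} and \ref{prop:lower}, and necessity in Section \ref{sec:forecaster}. In all these proofs we assume that
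\begin{equation}
\label{eq:range}
\ell\le u\le A\ell\qquad\text{for some constant } A .
\end{equation}
Lemma \ref{lem:truncation} justifies this. When the relevant integral converges, an eventual bound by $\bar u$ gives one by $u$. When it diverges, we use $\bar u\ge\min(u,A\ell)$. By Proposition \ref{prop:bayes} Skeptic can force $Q_n\le A\ell(T_n)$ eventually on $E(k)$, and then every late crossing of $\bar u$ is a crossing of $u$.

\subsubsection{Upper class by a Bayesian logistic strategy}

We use a prior which is singular at the origin, as Robbins and Siegmund \cite{rs} did in one dimension.

\begin{proposition}
\label{prop:bayes}
If \eqref{eq:range} holds and $I^+(u,k)<\infty$, then a Bayesian logistic strategy weakly forces the event in {\rm(a)}.
\end{proposition}

\begin{proof}
Let $h=u-d\log u-(d-1)\log k$, so that $J(h)=I^+(u,k)$. This function satisfies \eqref{eq:boundary}, because $\log u$ and $\log k$ have uniformly bounded oscillation on the intervals $[t,t^2]$. Choose a non-decreasing $\omega\ge1$ with $\omega(t)\to\infty$ and $\int_{16}^\infty\omega e^{-h/2}\,dt/t<\infty$. In polar coordinates one sees that
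\[
\pi(\theta)\propto\|\theta\|^{-d}\,\omega(1/\|\theta\|)\,e^{-h(1/\|\theta\|)/2},\qquad0<\|\theta\|\le1/16,
\]
defines a probability density.

Fix a path in $E(k)$ and a large $n$ with $Q_n>q:=u(T_n)$. The half ellipsoid
\[
\Theta=\{\sqrt{q/Q_n}\,\cV_n^{-1}\cS_n+\zeta:\ \zeta'\cV_n\zeta\le1,\ \zeta'\cS_n\ge0\}
\]
has volume $cT_n^{-1/2}$. For $\theta\in\Theta$ we have $1\le\theta'\cV_n\theta\le4q$ and
\[
2\theta'\cS_n-\theta'\cV_n\theta=2\sqrt{qQ_n}-q+2(1-\sqrt{q/Q_n})\zeta'\cS_n-\zeta'\cV_n\zeta\ge q-1 .
\]
The first relation gives $\lmin/(4q)\le\|\theta\|^{-2}\le\lmax$. Now $T_n\le\lmin^d\kappa_n^{d-1}$, and $\kappa_n$ and $q$ are at most powers of $\log T_n$. Hence $T_n^{1/(4d)}\le1/\|\theta\|\le T_n$. In particular $h(1/\|\theta\|)\le h(T_n)+C$. Also $4q(e^{L\|\theta\|}-1)\le1$ for $L=\sup_i\|c_i\|$, so \eqref{eq:capital} gives $2\log\cK_n^\theta\ge q-2$. Integrating over $\Theta$,
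\[
\cK_n^\pi\ge c\,e^{q/2}\,T_n^{-1/2}\Bigl(\frac{\lmin}{q}\Bigr)^{d/2}e^{-h(T_n)/2}\,\omega(T_n^{1/(4d)})
\ge c\Bigl(\frac{k(T_n)}{\kappa_n}\Bigr)^{(d-1)/2}\omega(T_n^{1/(4d)}).
\]
If there are infinitely many such $n$, the capital is unbounded.
\end{proof}

\subsubsection{Lower class from the ridge statistic}

\begin{proposition}
\label{prop:lower}
Let $k$ be an envelope or $k\equiv\infty$. If \eqref{eq:range} holds and $I^-(u,k)=\infty$, then Skeptic can weakly force the event in {\rm(b)}.
\end{proposition}

\begin{proof}
We first show that, for $q\ge\max(Q_n,1)$ and all $a>0$,
\begin{equation}
\label{eq:sandwich}
\Lambda_n(a)\le q-\log q-(d-1)\log(1+q/\kappa_n)+C_d .
\end{equation}
Put $y=aq/\lmax$ and $z=\min(y,q)$. Then
\[
\cS_n'(\cV_n+aI)^{-1}\cS_n\le\frac{q\lmax}{\lmax+a}=q-\frac{qy}{q+y}\le q-\frac z2 .
\]
Each eigenvalue $\lambda$ of $\cV_n$ satisfies
\[
\frac{1+q\lambda/\lmax}{1+\lambda/a}\le\min\{\max(1,y),1+q\}\le1+z .
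\]
So $\Lambda_n(a)\le q-\log\det(I+q\cV_n/\lmax)+d\log(1+z)-z/2$, which implies \eqref{eq:sandwich}.

Let $h=\max\{1,\,u-\log u-(d-1)\log(1+u/k)\}$. This is a boundary with $J(h)=\infty$. Take a path in $E(k)$ with $Q_n\le u(T_n)$ for all large $n$. For large $n$ we also have $\lmax\le T_n\le\lmax^d$. Let $a$ be large and $n$ arbitrary.
\begin{itemize}
\item If $\lmax<\sqrt a$, then $\Lambda_n(a)\le\|\cS_n\|^2/a\le1$. Here we use that $\|\cS_n\|^2\le Q_n\lmax\le A\ell(a^d)\sqrt a$, except for a fixed finite set of $n$.
\item If $\lmax>a^2$, then $\Lambda_n(a)\le A\ell(\lmax^d)-\frac12\log\lmax\le0$.
\item Otherwise $T_n\le a^{2d}\le T_n^{4d}$. By \eqref{eq:sandwich} with $q=u(T_n)$ we have $\Lambda_n(a)\le h(T_n)+C$, and so $\Lambda_n(a)\le h(a^{2d})+C$ by \eqref{eq:boundary}.
\end{itemize}
Thus $\Lambda^*(a)\le h(a^{2d})+C$ for large $a$. The integral $J$ diverges for the boundary $a\mapsto h(a^{2d})$. So the strategy of Theorem \ref{thm:ridge} for this boundary has unbounded capital on the path.
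\end{proof}

With no restriction at all on the condition number we obtain the following.

\begin{corollary}
\label{cor:free}
Skeptic can weakly force that conditions {\rm i)} and {\rm iii)} imply \eqref{eq:source}, \eqref{eq:janz} and $\limsup_nQ_n/\{2\ell(T_n)\}\ge1$.
\end{corollary}

\begin{proof}
Let $0<\delta\le1$, and use Theorem \ref{thm:ridge} with $h=(2+\delta)\ell$ at $a=\delta\lmin$. For large $n$,
\[
\frac{Q_n}{1+\delta}\le\cS_n'(\cV_n+aI)^{-1}\cS_n\le(2+\delta)\ell(\lmin)+\log\det(\cV_n/\lmin)+d\log(1+1/\delta).
\]
Letting $\delta\to0$ along a sequence gives \eqref{eq:janz}. The denominator there is eventually below $\log T_n$, which gives \eqref{eq:source}. The last claim is Proposition \ref{prop:lower} with $k\equiv\infty$ and $u=2\ell$.
\end{proof}

\section{Two strategies of Forecaster}
\label{sec:forecaster}

Here we prove necessity in Theorem \ref{thm:main}. Forecaster always announces $p_n=1/2$ and $c_n=2\be_n$ with $\|\be_n\|=1$, and Reality tosses a fair coin. It suffices to give deterministic rules for $\be_n$ under which all paths lie in $E(k)$ and the conclusion in question fails almost surely. Constants in this section are not random.

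If $d=1$, then $I^+=I^-$ and all these paths lie in $E(k)$, so necessity in each part follows from sufficiency in the other. Let $d\ge2$. We keep \eqref{eq:range}, with $A$ so large that $I^+(A\ell,k)<\infty$.

In the first $4d^3$ rounds Forecaster uses each coordinate vector $4d^2$ times. From then on $\lmin\ge4d^2$, $\tr\cV_n=n$ and $T_n\ge n/d$. Since $\lmin\ge T_n^{1/d}/\kappa_n$, any path with $\kappa_n=O(k(T_n))$ lies in $E(k)$. For the move $\be=\be_{n+1}$ put
\[
w=\be'\cV_n^{-1}\be\le\frac1{4d^2},\qquad z=\frac{\be'\cV_n^{-1}\cS_n}{\sqrt w},\qquad\text{so that } z^2\le Q_n .
\]
The Sherman--Morrison formula gives
\begin{equation}
\label{eq:dynamics}
T_{n+1}=(1+w)T_n,\qquad Q_{n+1}-Q_n=\frac{\pm2z\sqrt w+w(1-z^2)}{1+w},
\end{equation}
where the sign is decided by the coin. A \emph{balancing move} is an eigenvector for $\lmin$. It adds $1$ to that eigenvalue and leaves the others unchanged. Hence it gives $\kappa_{n+1}\le\max(\kappa_n,2)$, and an infinite run of such moves makes $\kappa_n\to1$.

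\subsection{Raising the statistic by orthogonal moves}

By \eqref{eq:dynamics}, a move with $z=0$ increases $Q_n$ whatever Reality does. Such moves are used by Chen, Qian, Rakhlin and Zhivotovskiy \cite[Theorem 7]{cqrz}, and examples in which adaptivity inflates $Q_n$ go back to \cite{laiwei}. We start these moves when $Q_n$ is already large.

\begin{proposition}
If $I^+(u,k)=\infty$, Forecaster can keep all paths in $E(k)$ and make $Q_n>u(T_n)$ infinitely often almost surely.
\end{proposition}

\begin{proof}
The function
\[
g(t)=\max\{\ell(t),\ u(t^2)-(d-1)\log k(t)+C_u+d\}
\]
is a boundary with $\ell\le g=O(\ell)$, and $I^-(g,1)=\infty$. Indeed, if $g(t)=\ell(t)$ for arbitrarily large $t$, divergence follows as in Lemma \ref{lem:truncation}. Otherwise it follows from $I^+(u,k)=\infty$ by the substitution $t\mapsto t^2$.

Forecaster alternates two phases. In the first he makes balancing moves, at least one, until a time $n_0$ with $\kappa_{n_0}\le2$ and $Q_{n_0}>g(T_{n_0})$. A path on which this phase never ends lies in $E(1)$ and has $Q_n\le g(T_n)$ eventually. Such paths have probability zero by Proposition \ref{prop:lower}.

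The second phase lasts until $n_1=Nn_0$, where $N=\lceil k(T_{n_0})\rceil$. In each round he takes the plane spanned by eigenvectors for the two smallest eigenvalues of $\cV_n$, and chooses $\be$ in it with $z=0$. The second smallest eigenvalue is at most $n/(d-1)$, so $w\ge(d-1)/n$. By \eqref{eq:dynamics},
\[
Q_{n_1}-Q_{n_0}\ge\sum_{n=n_0}^{n_1-1}\frac{d-1}{n+d-1}\ge(d-1)\log\frac N2 .
\]
Hence $Q_{n_1}>u(T_{n_0}^2)+C_u$.

Since $\lambda_{\min,n_0}\ge n_0/(2d)$, we have $\kappa_n\le2dN\le4d\,k(T_n)$ during this phase and the balancing phase after it. So all paths lie in $E(k)$. Finally, $T_{n_0}\le T_{n_1}\le(2dN)^dT_{n_0}\le T_{n_0}^2$ for large $n_0$, and \eqref{eq:boundary} gives $Q_{n_1}>u(T_{n_1})$.
\end{proof}

\subsection{Hiding dimensions by focusing moves}

A \emph{focusing move} is $\be=\cS_n/\|\cS_n\|$. It has $z^2=Q_n$, so \eqref{eq:dynamics} becomes the recursion of the case $d=1$. Forecaster would like to focus whenever $Q_n$ is large, but focusing spoils the condition number. The rule below trades one against the other.

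\begin{proposition}
\label{prop:hide}
Forecaster has a strategy, depending only on $d$, $k$ and $A$, which keeps all paths in $E(k)$ and has the following property. If $I^-(u,k)<\infty$, then almost surely $Q_n\le u(T_n)$ for all large $n$.
\end{proposition}

Take $k=\ell$, and combine this with Proposition \ref{prop:lower}. Under this strategy $Q_n$ is governed, in every dimension, by the one-dimensional integral $\int u^{1/2}e^{-u/2}\,dt/t$.

We describe the strategy, and prove the proposition after two lemmas. Conditioning is measured by
\[
D_n=T_n\,(d^{-1}\tr\cV_n^{-1})^d,\qquad\text{which satisfies}\quad \max(1,d^{-d}\kappa_n)\le D_n\le\kappa_n^{d-1}.
\]
Write $\log(D_{n+1}/D_n)=\delta w$. Since $\cV_n\le\cV_{n+1}\le(1+w)\cV_n$, every move has $-d\le\delta\le1$. Consider a balancing move with $\kappa_n\ge2$. Then $\tr\cV_n^{-1}\le(d-\frac12)w$, and this trace drops by $w^2/(1+w)$. As $w\le1/(4d^2)$,
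\begin{equation}
\label{eq:repair}
\delta\le1-\frac{d}{(d-\frac12)(1+w)}\le-\frac1{2d}.
\end{equation}

Let $t_m=\exp(2^m)$. We say that time $n$ is in \emph{block} $m$ if $t_m\le T_n<t_{m+1}$. Put
\[
B=(16d+6)^2,\qquad q_m=4d+4+\frac m{k(t_m)} .
\]
At a time $n$ in block $m$, Forecaster makes a focusing move if
\[
BD_n\le1+Q_n/q_m\qquad\text{and}\qquad Q_n\le Am,
\]
and a balancing move otherwise.

By \eqref{eq:repair}, $D_n$ can increase only when $D_n\le1+Am/q_m$ or $\kappa_n<2$, and then by a factor of at most $2$. Since $\min\{k(t_m),m\}$ is non-decreasing, induction on $n$ shows that throughout block $m$
\begin{equation}
\label{eq:block}
\kappa_n\le d^dD_n\le C\min\{k(t_m),m\},\qquad w\le\kappa_nT_n^{-1/d}\le Cm\,e^{-2^m/d}.
\end{equation}
In particular all paths lie in $E(k)$.

In block $m$ we use the Lyapunov function
\[
H(Q,D)=e^{Q/2}(R^{-1/2}+R^{-1})(1+X^{2d}),\qquad R=1+\frac Q{q_m},\qquad X=\frac{BD}{R}.
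\]
Apart from a discretization error, its drift is positive only when $\cV_n$ is well conditioned and $Q_n=O(q_m)$. To state this, let $\Ex_n$ denote expectation given the first $n$ tosses, and put
\[
Y_n=e^{Q_n/2}\,\mathbf 1\{Q_n\le2^dBq_m,\ \kappa_n\le2\}.
\]

\begin{lemma}
\label{lem:drift}
If $m$ is large, $n$ is in block $m$ and $Q_n\le Am$, then
\[
\Ex_nH(Q_{n+1},D_{n+1})-H(Q_n,D_n)\le Cw(1+Y_n).
\]
\end{lemma}

\begin{proof}
Regard $H$ as a function of $Q$ and $\log D$. For $0\le Q\le Am+1$ and $1\le D\le Cm$, its derivatives of order at most three are bounded by $e^{Cm}$. By \eqref{eq:dynamics} and Taylor's formula, the left-hand side equals $w\cL H+O(e^{Cm}w^{3/2})$, where
\[
\cL=(1-z^2)\frac{\partial}{\partial Q}+2z^2\frac{\partial^2}{\partial Q^2}+\delta D\frac{\partial}{\partial D}.
\]
By \eqref{eq:block} the error is at most $w$. It remains to prove $\cL H\le CY_n$.

The function $H$ is a positive combination of four terms $F=e^{Q/2}R^{-\mu}D^\beta$, with $\beta\in\{0,2d\}$ and $\mu\in\{\beta+\frac12,\beta+1\}$. Write $q=q_m$, and note that $q\ge2(\mu+1)$. Differentiation gives
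\begin{equation}
\label{eq:monomial}
\frac{\cL F}{F}=\frac12+\beta\delta-\frac{\mu}{qR}-\frac{\mu z^2}{qR}\Bigl(1-\frac{2(\mu+1)}{qR}\Bigr)
\le\frac12+\beta\delta-\frac{\mu z^2}{qR}\Bigl(1-\frac1R\Bigr).
\end{equation}

For a focusing move, $z^2/(qR)=1-1/R$ and $\delta\le1$. So $\cL F/F\le\frac12+\beta-\mu+2\mu/R$. The two terms with a given $\beta$ then contribute to $\cL H$ at most
\[
e^{Q/2}X^\beta R^{-1}\bigl\{(4\beta+3)R^{-1/2}-\tfrac12\bigr\}.
\]
This is not positive, because $R\ge BD\ge(16d+6)^2$.

For a balancing move we have $X>1$, since $Q\le Am$. If $\kappa_n\ge2$, then \eqref{eq:repair} and \eqref{eq:monomial} give
\[
\cL H\le e^{Q/2}(R^{-1/2}+R^{-1})\bigl(\tfrac12-\tfrac12X^{2d}\bigr)\le0 .
\]
If $\kappa_n<2$, then $R<BD\le2^dB$. Hence $Q\le2^dBq$ and $X\le2^dB$, and \eqref{eq:monomial} gives $\cL H\le Ce^{Q/2}=CY_n$.
\end{proof}

We bound $Y_n$ by means of the Gaussian mixture of \cite{dkl}.

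\begin{lemma}
\label{lem:moment}
Let $s\in\mathbb R$ and $r,\chi\ge1$. If $\nu\ge4d^3$ is a bounded stopping time with $|\log T_\nu-s|\le1$, then
\[
\Ex[e^{Q_\nu/2};\ Q_\nu\le r,\ \kappa_\nu\le\chi]\le C_d\,(r\chi)^{d/2}.
\]
\end{lemma}

\begin{proof}
The process $e^{\Lambda_n(a)/2}$ is the average of $\exp(\theta'\cS_n-\frac12\theta'\cV_n\theta)$ over $\theta\sim N(0,a^{-1}I)$. It starts at $1$, and it is a supermartingale because $\cosh y\le e^{y^2/2}$. Take $a=e^{(s-1)/d}/(r\chi)$. On the event in question $\lambda_{\min,\nu}\ge ra$, so
\[
\cS_\nu'(\cV_\nu+aI)^{-1}\cS_\nu\ge\frac{r}{r+1}Q_\nu\ge Q_\nu-1,\qquad
\det(I+\cV_\nu/a)\le\frac{2^dT_\nu}{a^d}\le2^de^2(r\chi)^d .
\]
Thus $e^{Q_\nu/2}\le C_d(r\chi)^{d/2}e^{\Lambda_\nu(a)/2}$ on this event, and optional stopping gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hide}]
Let $m$ be large and $u_m=\inf\{u(t):t_m\le t\le t_{m+1}\}\le Am$. Let $\sigma_m$ be the first time in block $m$. Let $\tau_m$ be the first $n\ge\sigma_m$ with $Q_n>u_m$ or $n=\sigma_{m+1}$. These stopping times are bounded, since $T_n\ge n/d$. Put $G_m=\{Q_{\sigma_m}\le2Am\}$. By Proposition \ref{prop:bayes} for the boundary $A\ell$, almost surely $G_m$ occurs for all large $m$.

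By \eqref{eq:block}, $H\le Cm^{2d}e^{Q/2}$ at time $\sigma_m$. So Lemma \ref{lem:moment} gives
\[
\Ex[H(Q_{\sigma_m},D_{\sigma_m});G_m]\le Cm^{3d}.
\]
Next let $\nu(s)$ be the last $n$ with $\log T_n\le s$. This is a bounded stopping time, because $T_{n+1}$ is determined by the first $n$ tosses. Using $w\le2(\log T_{n+1}-\log T_n)$ and Lemma \ref{lem:moment},
\[
\Ex\sum_{n=\sigma_m}^{\sigma_{m+1}-1}w\,(1+Y_n)\le2\int_{2^m}^{2^{m+1}+1}\bigl(1+\Ex Y_{\nu(s)}\bigr)\,ds\le C2^mq_m^{d/2}.
\]
Summing Lemma \ref{lem:drift} over $\sigma_m\le n<\tau_m$ now yields
\[
\Ex[H(Q_{\tau_m},D_{\tau_m});G_m]\le C2^mq_m^{d/2}.
\]

The function $e^{Q/2}R^{-1/2}$ increases with $Q$. So on $\{\tau_m<\sigma_{m+1}\}$ we have $H(Q_{\tau_m},D_{\tau_m})\ge e^{u_m/2}(1+u_m/q_m)^{-1/2}$. Since $q_m+u_m\le Cm$,
\begin{equation}
\label{eq:crossing}
\mathbb P(G_m\cap\{\tau_m<\sigma_{m+1}\})\le C\,2^m\,m^{1/2}\,q_m^{(d-1)/2}\,e^{-u_m/2}.
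\end{equation}
For $t\in[t_{m-1},t_m]$ we have $cm\le u(t)\le u_m+2C_u$ and $q_m\le C\{1+u(t)/k(t)\}$. This interval has measure $2^{m-1}$ under $dt/t$. Hence the right-hand side of \eqref{eq:crossing} is at most a constant times the contribution of the interval to $I^-(u,k)$. By the Borel--Cantelli lemma, almost surely $Q_n\le u_m\le u(T_n)$ throughout every late block $m$.
\end{proof}

Theorem \ref{thm:main} is now fully proved.

\section{Summary and discussion}
\label{sec:summary}

We have replaced the bound \eqref{eq:source} by exact tests. The ridge statistic obeys one and the same test against every Forecaster whose side information is bounded and whose $\cV_n$ is unbounded. The statistic $Q_n$ obeys the $d$-dimensional test when the condition number is bounded. When the condition number may grow, Forecaster can move the critical boundary in either direction, and $I^+$ and $I^-$ say exactly how far.

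Some questions remain. Our results are asymptotic and are proved for BPFSI, whereas the upper bounds of \cite{wwr} and \cite{janz} also hold in finite time and for more general martingales. Lemma \ref{lem:ridge} uses that the outcomes are binary and the $c_n$ are bounded. It would be natural to let $\|c_n\|$ grow, as \cite{smt} does in one dimension.

Envelopes grow at most like a power of $\log t$. For faster growth of the condition number, Theorem \ref{thm:ridge} and Corollary \ref{cor:free} still apply, but we have not determined the exact upper class of $Q_n$.

Finally, the convergent case of Theorem \ref{thm:ridge} was proved with plug-in strategies. We do not know whether a Bayesian logistic strategy alone can force it on all of $E_0$.

\end{document}
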